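\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\mathtt{GAP}}
\newcommand{\TV}{\mathrm{TV}}

\title{How many dictionary sweeps does safe screening need?\\
Nearly tight bounds for high-dimensional $\ell_1$-regularized problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a safe ball can be made to shrink for $\ell_1$-regularized problems with a nonnegative, smooth, convex loss and $n$ atoms of norm at most one. We count \emph{sweeps}, that is, correlations of a vector with the whole dictionary. Reads of single atoms are counted separately, and all other computation is free. For a fixed loss and regularization parameter, we give a randomized working-set method that returns a RYU ball of radius at most $\eps$ after $O(\eps^{-1/2}\log(n/\eps))$ sweeps and $\widetilde O(\eps^{-2})$ reads in expectation. Its duality gap therefore decays like $N^{-4}$ in the number $N$ of sweeps, up to logarithms. We prove that the exponent $1/2$ is optimal for the high-dimensional LASSO, whatever the shape of the safe region, when $n$ is polynomially larger than the number of reads allowed. In the same regime, deterministic methods that use only sweeps and reads need $\Theta(\eps^{-2})$ sweeps. For linear separation with margin $\gamma$, our method lowers the number of sweeps from $\widetilde O(\gamma^{-2/3})$ to $\widetilde O(\gamma^{-1/2})$, at the price of $\widetilde O(\gamma^{-2})$ reads.
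\end{abstract}

\section{Introduction}

\subsection{Context and state of the art}

Given a dictionary $A\in\R^{m\times n}$ with columns (``atoms'') $a_1,\dots,a_n$, a smooth convex loss $f$ and a parameter $\lambda>0$, consider
\begin{equation}\tag{P}\label{P}
x^\star\in\arg\min_{x\in\R^n}\ P(x)\triangleq f(Ax)+\lambda\|x\|_1
\end{equation}
and its dual
\begin{equation}\tag{D}\label{D}
u^\star=\arg\max_{\|A^\top u\|_\infty\le\lambda}\ D(u)\triangleq-f^*(-u).
\end{equation}
The \emph{margin} of atom $j$ is $\lambda-|\ip{a_j}{u^\star}|$. An atom with positive margin has a zero coefficient in every solution of \eqref{P}. Safe screening \cite{EVR} detects such atoms from a region known to contain $u^\star$. If the region is a ball with center $c$ and radius $\eps$, the test
\begin{equation}\label{test}
|\ip{a_j}{c}|+\eps\|a_j\|<\lambda
\end{equation}
discards every atom of norm at most one whose margin exceeds $2\eps$.

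Much work has gone into extracting a small ball from a \emph{given} primal-dual pair. The GAP ball \cite{FGS,NFGS} has a radius proportional to the square root of the duality gap. Tran, Elvira, Dang and Herzet \cite{RYU} introduced the smaller RYU ball and showed that the earlier balls either coincide with a RYU ball or contain one. These results do not say how much work is needed to obtain a good pair. That question determines how early an atom can be discarded, and it is the subject of this paper.

Screening and working-set methods \cite{Blitz,Celer} access a large dictionary in two ways. They compute $A^\top u$, to check dual feasibility, run \eqref{test} or select atoms. We call this a \emph{sweep}. They also \emph{read} a comparatively small number of atoms and solve \eqref{P} restricted to them. We ask:
\begin{center}
\emph{How many sweeps are needed to obtain a safe ball of radius $\eps$,\\ if only a small part of the dictionary may be read?}
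\end{center}

Greedy methods of Frank--Wolfe type \cite{Jaggi} use $O(\eps^{-2})$ sweeps, and accelerated methods \cite{Nesterov} use $\widetilde O(\eps^{-1})$. The sharpest results that we know of concern linear separation with margin $\gamma$, which reduces to finding a LASSO safe ball of radius $\Theta(\gamma)$ (see Appendix~\ref{app:cor}). Carmon, Jambulapati, Jin and Sidford \cite{CJJS21} obtained the exponent $2/3$ for minimizing a maximum of Lipschitz convex functions, and showed that it is optimal for that class. Karmarkar, O'Carroll and Sidford \cite{KOS} solve the separation problem with $\widetilde O(\gamma^{-2/3})$ products by $A$ and $A^\top$; see also \cite{KOS2}. This matches the deterministic lower bound of Kornowski and Shamir \cite{KS}, and randomized lower bounds are given in \cite{WF}. The corresponding rate $N^{-3}$ for the objective was recently obtained on the $\ell_1$ ball under Euclidean smoothness \cite{Ouyang,MBGM}.

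These lower bounds charge a read as much as a full product, or use nonlinear functions. We show that the exponent $2/3$ can be improved once reads are counted separately, and we determine the correct exponent.

\subsection{Contributions}

We assume that $f\ge0$ and that the atoms have norm at most one. Our results are as follows.

\begin{enumerate}
\item \emph{Upper bound} (Theorem~\ref{thm:upper}). For fixed $f$ and $\lambda$, a randomized working-set method returns a RYU ball of radius at most $\eps$ after $O(\eps^{-1/2}\log(n/\eps))$ sweeps and $\widetilde O(\eps^{-2})$ reads in expectation. The ball is always safe.

\item \emph{Lower bound} (Theorem~\ref{thm:lower}). Fix any budget $S$. On LASSO problems with $m=\widetilde O(\eps^{-2})$ and $n=(S/\eps)^{O(1)}$, every randomized method that makes at most $S$ products $Ax$ needs $\Omega(\eps^{-1/2})$ sweeps. The bound holds already for deciding whether one given atom is active or has margin at least $3\eps$. It thus applies to safe regions of any shape.

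\item \emph{Role of randomization} (Proposition~\ref{prop:det}). For deterministic methods that use only sweeps and reads and leave at least two atoms unread, the worst-case number of sweeps in high dimension is $\Theta(\eps^{-2})$. Randomization reduces this number to about its fourth root.
\end{enumerate}

Table~\ref{tab} compares the consequence for linear separation (Corollary~\ref{cor:sep}) with earlier work.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\hline
\textbf{Result} & \textbf{Sweeps} & \textbf{Other accesses} & \textbf{Methods}\\
\hline
Perceptron (see \cite{KS}) & $O(\gamma^{-2})$ & $O(\gamma^{-2})$ reads & deterministic\\
Acceleration \cite{Nesterov} & $\widetilde O(\gamma^{-1})$ & $\widetilde O(\gamma^{-1})$ products $Ax$ & deterministic\\
Upper bound of \cite{KOS} & $\widetilde O(\gamma^{-2/3})$ & $\widetilde O(\gamma^{-2/3})$ products $Ax$ & deterministic\\
Lower bound of \cite{KS} & $\widetilde\Omega(\gamma^{-2/3})$ & one product $Ax$ per sweep & deterministic\\
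\hline
This paper, upper bound & $\widetilde O(\gamma^{-1/2})$ & $\widetilde O(\gamma^{-2})$ reads & randomized\\
This paper, lower bound & $\Omega(\gamma^{-1/2})$ & $S$ products $Ax$, $n=(S/\gamma)^{O(1)}$ & randomized\\
\hline
\end{tabular}
\caption{Linear separation of $n$ points of the unit ball with margin $\gamma$. The lower bounds hold in high dimension.}
\label{tab}
\end{table}

All of these are bounds on dictionary accesses, and we claim no improvement in running time. Also, a sweep costs one unit however many atoms have already been discarded.

\subsection{Paper organization}

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:frame} describes the hypotheses and the access model. Section~\ref{sec:main} states the results, describes the method and relates it to earlier techniques. The main proofs are in Appendices~\ref{app:upper} to~\ref{app:rest}.

\section{Notations}\label{sec:not}

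We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The projection of $t\in\R$ onto $[-1,1]$ is $\mathrm{clip}(t)$. The convex conjugate of $f$ is $f^*$, and $\mathrm{Id}$ is an identity matrix. Total variation distance and relative entropy are denoted by $\TV$ and $\mathrm{KL}$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide logarithmic factors. In formal statements, $O(\cdot)$ hides absolute constants only.

\section{Optimization framework}\label{sec:frame}

We work under two hypotheses.
\begin{itemize}
\item[(H1)] $f:\R^m\to[0,\infty)$ is convex and its gradient is $\alpha^{-1}$-Lipschitz.
\item[(H2)] $\|a_j\|\le1$ for all $j\in[n]$.
\end{itemize}
They cover the LASSO, sparse logistic regression and sparse Huber regression. For lower bounds we use the \emph{normalized LASSO}, in which (H2) holds and
\[
f=\tfrac12\|y-\cdot\|^2,\qquad y=(0,\dots,0,1),\qquad \lambda=\tfrac14 .
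\]

A method knows $f,\alpha,\lambda,m$ and $n$. It learns about $A$ through sweeps $u\mapsto A^\top u$ and reads $j\mapsto a_j$, chosen adaptively. Memory and all other computations, in exact arithmetic, are free. In Theorem~\ref{thm:lower} we also allow \emph{syntheses} $x\mapsto Ax$, of which reads are a special case.

Under (H1), strong duality holds, $-D$ is $\alpha$-strongly convex, and $u^\star=-\nabla f(Ax^\star)$; see \cite[Section 3]{RYU}. For a feasible pair, let $\gap(x,u)=P(x)-D(u)$. The main theorem of \cite{RYU} states that $u^\star$ belongs to the RYU ball, whose center and squared radius are
\begin{equation}\label{ryu}
\tfrac12\big(u-\nabla f(Ax)\big)\qquad\text{and}\qquad \frac{\gap(x,u)}{\alpha}-\frac{\|u+\nabla f(Ax)\|^2}{4}.
\end{equation}

For a \emph{working set} $W\subseteq[n]$, let $x_W$ minimize $P$ among the vectors supported on $W$. It exists because $P$ is continuous and coercive. The point $u_W=-\nabla f(Ax_W)$ is the unique maximizer of $D$ under the constraints $|\ip{a_j}{u}|\le\lambda$, $j\in W$, and $D(u_W)=P(x_W)$. Both $x_W$ and $u_W$ can be computed once the atoms of $W$ have been read. We need two standard facts.

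\begin{lemma}\label{lem:nested}
If $W\subseteq W'$, then $\frac\alpha2\|u_W-u_{W'}\|^2\le P(x_W)-P(x_{W'})$.
\end{lemma}
\begin{proof}
The point $u_W$ minimizes the $\alpha$-strongly convex function $-D$ on a convex set containing $u_{W'}$. Hence $D(u_W)-D(u_{W'})\ge\frac\alpha2\|u_W-u_{W'}\|^2$.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $\bar u$ be a convex combination of points $u_{W'}$ with $W'\subseteq W$, and let $v=(\|A^\top\bar u\|_\infty-\lambda)_+$. Then $\hat u=\frac{\lambda}{\lambda+v}\bar u$ is dual feasible and $\gap(x_W,\hat u)\le vf(0)/\lambda$.
\end{lemma}
\begin{proof}
Feasibility follows from the definition of $v$. We have $D(u_{W'})=P(x_{W'})\ge P(x_W)$ and $D(0)=\inf f\ge0$. By concavity, $D(\hat u)\ge\frac{\lambda}{\lambda+v}P(x_W)$. The gap is thus at most $\frac{v}{\lambda+v}P(x_W)$, and $P(x_W)\le P(0)=f(0)$.
\end{proof}

\section{The sweep complexity of safe screening and its connection to the state of the art}\label{sec:main}

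Our main result is the following.

\begin{theorem}[Upper bound]\label{thm:upper}
Assume (H1)--(H2). Let $\eps>0$ be such that
\[
\kappa\triangleq\frac{2f(0)}{\alpha\lambda\eps}\ge1 .
\]
The method of Section~\ref{sec:method} stops almost surely and returns a feasible pair with $\gap(x,u)\le\alpha\eps^2/2$. In expectation it uses
\[
O\big(\sqrt\kappa\,\log(2n\kappa)\big)\ \text{sweeps}\qquad\text{and}\qquad O\big(\kappa^2+\kappa\log(2n)\big)\ \text{reads}.
\]
\end{theorem}

By \eqref{ryu}, the RYU ball of this pair has radius at most $\eps$. One more sweep then discards all atoms with margin larger than $2\eps$. For the LASSO with $\|y\|\le1$, we have $\kappa\le1/(\lambda\eps)$. The proof is in Appendix~\ref{app:upper}.

\subsection{A working-set method with lazy sweeps}\label{sec:method}

The method adds one atom at a time to a working set. The atom is drawn with probability exponential in its correlation with a running sum $U_i$ of the restricted dual solutions. Computing these correlations at each step would take a sweep. Three observations let us avoid almost all of those sweeps.

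First, by Lemma~\ref{lem:nested}, the squared displacements of the restricted solutions have a bounded sum. The path $(U_i)$ is therefore close to a piecewise linear path with few pieces, and two sweeps give the exact correlations along a whole piece. Second, the correlations with the remainder can be estimated from a random sketch of $A$. Third, reading a candidate atom reveals its exact correlation, so rejection sampling removes the estimation error. When the estimates are accurate, the law of the accepted atom does not depend on the sketch. A single sketch can then serve all the pieces.

\paragraph{One round.} The input is a working set $W_0$ and a number $r>0$ with $\kappa_r\triangleq2f(0)/(\alpha\lambda r)\ge1$. Let $L=\ln(2n)$ and
\begin{equation}\label{par}
I=\big\lceil(64\kappa_r)^2+32\kappa_rL\big\rceil,\qquad
\eta=\frac{32\kappa_rL}{rI},\qquad
\rho=\kappa_r^{1/4},\qquad
k=\big\lceil8\rho^2\ln(16nI)\big\rceil .
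\end{equation}
Draw $G\in\R^{k\times m}$ with independent $\mathcal N(0,1/k)$ entries and compute $GA$ with $k$ sweeps. Write $u_i=u_{W_i}$. Set $U_0=0$, set the \emph{anchor} $b$ to $0$, and compute $A^\top u_0$. Then, for $i=0,\dots,I-1$:
\begin{enumerate}
\item Let $h_i=U_i-U_b-\eta(i-b)u_b$. If $\|h_i\|>\rho$, move the anchor: set $b=i$ and $h_i=0$, and compute $A^\top U_i$ and $A^\top u_i$.
\item Form the estimate
\[
\tilde\ell=A^\top U_b+\eta(i-b)A^\top u_b+(GA)^\top Gh_i
\]
of $A^\top U_i$. This needs no access to $A$.
\item Draw $(j,\sigma)\in[n]\times\{\pm1\}$ with probability proportional to $\exp(\sigma\tilde\ell_j)$. Read $a_j$ and accept the draw with probability
\[
\exp\Big(\mathrm{clip}\big(\sigma\ip{a_j}{U_i}-\sigma\tilde\ell_j\big)-1\Big).
\]
Repeat until a draw is accepted, and call it $(j_i,\sigma_i)$.
\item Set $W_{i+1}=W_i\cup\{j_i\}$ and $U_{i+1}=U_i+\eta u_i$.
\end{enumerate}
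Finally, let $\bar u=\frac1I\sum_{i<I}u_i$ and compute $v=(\|A^\top\bar u\|_\infty-\lambda)_+$ with one sweep. The round \emph{succeeds} if $v\le r/(4\kappa_r)$.

\paragraph{The full method.} Let $r_0=\sqrt{2f(0)/\alpha}$. If $\lambda\ge r_0$, return $(0,-\nabla f(0))$. Otherwise start from $W=\emptyset$, $(x,u)=(0,0)$ and $r=r_0$. While $r>\eps$, run a round on $(W,r)$ and replace $W$ by $W_I$. If the round succeeds, also set $(x,u)=(x_W,\frac{\lambda}{\lambda+v}\bar u)$ and halve $r$. When $r\le\eps$, return $(x,u)$.

\paragraph{Earlier techniques.} Sampling constraints with multiplicative weights goes back to \cite{Clarkson,GK}; see also \cite{CHW}. Sampling from a softmax by rejection is used in \cite{CJJS21}, and it is combined with sketched matrix-vector products in \cite{CJJS24}, which is the closest work to our method. Our count of linear pieces plays the role of the ball acceleration in those papers. The exponent $1/2$ comes from sharing one sketch among all anchors. A sketch of size $k$ leaves about $(\kappa^2/k)^{1/3}$ anchors, and the two costs balance at $k\approx\sqrt\kappa$.

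\subsection{Optimality among all screening rules}

In the worst case, no other region and no other way of producing primal-dual pairs can improve the dependence on $\eps$ by more than a logarithm.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. For every $\eps\in(0,c]$ and every integer $S\ge1$, there are $m\le C\eps^{-2}\log(S/\eps)$, $n\le(S/\eps)^C$ and a family of normalized LASSO problems of size $m\times n$ such that:
\begin{itemize}
\item[i)] in each problem, either the first atom has a nonzero coefficient in every solution, or its margin is at least $3\eps$;
\item[ii)] every randomized method that uses at most $c\eps^{-1/2}$ sweeps and $S$ syntheses to decide between these two cases errs with probability at least $0.45$ on some problem of the family.
\end{itemize}
\end{theorem}

A point within distance $\eps$ of $u^\star$ and one read suffice to decide between the two cases. The theorem therefore applies to any method that returns a safe region of diameter $\eps$, or a pair with gap $\eps^2$. It also bounds the expected cost of a method that never errs: stop such a method at five times its expected numbers of sweeps and syntheses, and use Markov's inequality.

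The proof is in Appendix~\ref{app:lower}. As in \cite{KS}, the hard dictionary contains a chain of $T$ directions, each of which is needed to find the next. The new feature is that each link is spread weakly over a small hidden group of Gaussian atoms. The signal is too weak to be located by $T$ generic sweeps, and the group is too small to be found by reads.

\subsection{Deterministic working-set methods}

\begin{proposition}\label{prop:det}
Under the assumptions of Theorem~\ref{thm:upper}, a deterministic method reaches a gap of at most $\alpha\eps^2/2$ with $O(\kappa^2)$ sweeps and reads.

Conversely, let $m\ge2N+2$ and $n\ge S+2$. Suppose that a deterministic method accesses $A$ only through at most $N$ sweeps and $S$ reads, and returns a point within distance $\eps$ of $u^\star$ on every normalized LASSO problem of size $m\times n$. Then $\eps\ge1/(8\sqrt{N+1})$.
\end{proposition}

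The first part is the usual greedy bound. The second adapts the resisting-oracle argument of \cite[Theorem 4.1]{KS} to an arbitrary number of reads. It does not cover methods that use dense syntheses, such as \cite{KOS}. The proof is in Appendix~\ref{app:det}.

\subsection{Linear separation}

For points $b_1,\dots,b_n$, a sweep returns all the products $\ip{b_j}{z}$ and a read returns one point.

\begin{corollary}\label{cor:sep}
Let $\gamma\in(0,1]$ be given. Suppose that $\|b_j\|\le1$ for all $j$ and that some unit vector $z^\star$ satisfies $\min_j\ip{b_j}{z^\star}\ge\gamma$. Then a unit vector $z$ with $\min_j\ip{b_j}{z}\ge\gamma/2$ can be found with $O(\gamma^{-1/2}\log(2n/\gamma))$ sweeps and $O(\gamma^{-2}+\gamma^{-1}\log(2n))$ reads in expectation.

Conversely, for small $\gamma$ and any $S\ge1$, every randomized method that solves this task with probability $2/3$ and at most $S$ syntheses needs $\Omega(\gamma^{-1/2})$ sweeps in the worst case. This holds for $(S/\gamma)^{O(1)}$ points in dimension $O(\gamma^{-2}\log(S/\gamma))$.
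\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\section{Conclusion}

For high-dimensional $\ell_1$-regularized problems satisfying (H1)--(H2), in which only a small part of the dictionary can be read, the best worst-case radius of a safe ball after $N$ sweeps is $N^{-2}$ up to logarithms. A RYU ball built from a randomized working set attains this rate. Deterministic methods limited to sweeps and reads attain only $N^{-1/2}$.

Two questions remain. We do not know the smallest number of reads compatible with the optimal number of sweeps. Nor do we know the optimal exponent when a method may correlate a vector with a subset of the atoms and pay in proportion to its size.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first analyze a round whose input satisfies $\kappa_r\ge1$ and
\begin{equation}\label{pre}
P(x_{W_0})-P(x^\star)\le\alpha r^2/2 .
\end{equation}
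The working sets are nested. For every sequence of accepted atoms, Lemma~\ref{lem:nested} therefore gives
\begin{equation}\label{qv}
\sum_{i<I}\|u_{i+1}-u_i\|^2\le r^2\qquad\text{and}\qquad\|u_i-u^\star\|\le r\quad(0\le i\le I).
\end{equation}

\subsection{Cost of a round}

\begin{lemma}\label{lem:cost}
A round always uses $O(\sqrt{\kappa_r}\log(2n\kappa_r))$ sweeps. It uses at most $e^2I$ reads in expectation.
\end{lemma}

\begin{proof}
Each draw in step 3 is accepted with probability at least $e^{-2}$, which proves the second claim.

Let $0=b_0<b_1<\dots<b_M$ be the successive anchors. For $1\le q\le M$, set
\[
t_q=\eta(b_q-b_{q-1}),\qquad \Delta_q=\frac2\alpha\Big(P(x_{W_{b_{q-1}}})-P(x_{W_{b_q}})\Big).
\]
Then $\sum_qt_q\le\eta I$, and $\sum_q\Delta_q\le r^2$ by \eqref{pre}. Since the anchor moved at step $b_q$, Lemma~\ref{lem:nested} gives
\[
\rho<\Big\|\eta\sum_{b_{q-1}\le i<b_q}(u_i-u_{b_{q-1}})\Big\|\le t_q\sqrt{\Delta_q}.
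\]
By H\"older's inequality,
\[
M\rho^{2/3}\le\sum_qt_q^{2/3}\Delta_q^{1/3}\le(\eta Ir)^{2/3}=(32\kappa_rL)^{2/3}.
\]
As $\rho=\kappa_r^{1/4}$, we get $M\le(32L)^{2/3}\sqrt{\kappa_r}$. The round uses $k+2M+2$ sweeps, and $k=O(\sqrt{\kappa_r}\log(2n\kappa_r))$.
\end{proof}

\subsection{An ideal round}

In the \emph{ideal round}, the pair $(j_i,\sigma_i)$ is drawn exactly from the law
\begin{equation}\label{gibbs}
p_i(j,\sigma)\propto\exp\big(\sigma\ip{a_j}{U_i}\big),
\end{equation}
and all other rules are unchanged. Its trajectory $(j_i,\sigma_i)_{i<I}$ is independent of $G$.

\begin{lemma}\label{lem:ideal}
The ideal round succeeds with probability at least $3/4$.
\end{lemma}

\begin{proof}
Let $\Psi_i=\sum_{j,\sigma}\exp(\sigma\ip{a_j}{U_i}-\eta i\lambda)$, so that $\ln\Psi_0=L$. Put $v_i(j,\sigma)=\sigma\ip{a_j}{u_i}-\lambda$. Since $u^\star$ is feasible, \eqref{qv} and (H2) give $\eta v_i(j,\sigma)\le\eta r\le1$. The inequality $e^t\le1+2t_+$, valid for $t\le1$, then yields
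\[
\frac{\Psi_{i+1}}{\Psi_i}=\sum_{j,\sigma}p_i(j,\sigma)e^{\eta v_i(j,\sigma)}\le1+2\eta e_i,
\qquad e_i\triangleq\sum_{j,\sigma}p_i(j,\sigma)\,v_i(j,\sigma)_+ .
\]
Moreover $U_I=\eta I\bar u$, so $\eta I(\|A^\top\bar u\|_\infty-\lambda)\le\ln\Psi_I\le L+2\eta\sum_ie_i$. The right-hand side is nonnegative, and hence
\[
v\le\frac{L}{\eta I}+\frac2I\sum_{i<I}e_i .
\]
The point $u_{i+1}$ satisfies the constraint of atom $j_i$, so $v_i(j_i,\sigma_i)_+\le\|u_{i+1}-u_i\|$. The number $e_i$ is the conditional expectation of the left-hand side given the past. By \eqref{qv} and Cauchy--Schwarz, $\E\sum_ie_i\le r\sqrt I$. Using \eqref{par},
\[
\E v\le\frac{L}{\eta I}+\frac{2r}{\sqrt I}\le\frac{r}{32\kappa_r}+\frac{r}{32\kappa_r}=\frac{r}{16\kappa_r}.
\]
Markov's inequality gives $v\le r/(4\kappa_r)$ with probability at least $3/4$.
\end{proof}

\subsection{Reusing one sketch}

\begin{lemma}\label{lem:real}
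The actual round succeeds with probability at least $1/2$.
\end{lemma}

\begin{proof}
For fixed $z$ and $t\in(0,1]$, the chi-square tail bound \cite[Chapter 2]{Wainwright} gives
\[
\Pr\big(\big|\|Gz\|^2-\|z\|^2\big|>t\|z\|^2\big)\le2e^{-kt^2/8}.
\]
Let $\|a\|\le1$ and $\|h\|\le\rho$. Apply this bound to $z=a\pm h/\rho$ with $t=1/\rho$. Polarization gives
\begin{equation}\label{jl}
\Pr\big(|\ip{Ga}{Gh}-\ip ah|>1\big)\le4e^{-k/(8\rho^2)}\le\frac1{4nI}.
\end{equation}

A trajectory $\omega=(j_i,\sigma_i)_{i<I}$ determines the points $u_i$, the anchors, the vectors $h_i$ used in step 2, and whether the round succeeds. Given $\omega$, none of these depends on $G$, and $\|h_i\|\le\rho$. Call $G$ \emph{accurate for $\omega$} if
\[
|\ip{Ga_j}{Gh_i}-\ip{a_j}{h_i}|\le1\qquad\text{for all } j\in[n],\ i<I .
\]
For each fixed $\omega$, this has probability at least $3/4$ by \eqref{jl} and a union bound.

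Suppose that $G$ is accurate for $\omega$. Along $\omega$ we have $\|\tilde\ell-A^\top U_i\|_\infty\le1$ at every step, so clipping has no effect. The probability of drawing and accepting $(j,\sigma)$ is then proportional to $\exp(\sigma\ip{a_j}{U_i})$, and the accepted pair has law \eqref{gibbs}. Thus the probability that the actual round follows $\omega$, given $G$, equals the probability $\Pr_{\rm id}(\omega)$ that the ideal round does. Summing over the successful trajectories,
\[
\Pr(\text{success})\ge\sum_{\omega\text{ successful}}\Pr\nolimits_{\rm id}(\omega)\,\Pr(G\text{ is accurate for }\omega)\ge\frac34\cdot\frac34>\frac12 .\qedhere
\]
\end{proof}

\subsection{End of the proof}

Hypothesis (H1) implies $\|\nabla f(0)\|^2\le2(f(0)-\inf f)/\alpha\le r_0^2$. If $\lambda\ge r_0$, the pair $(0,-\nabla f(0))$ is therefore feasible, and its gap is zero.

Suppose now that $\lambda<r_0$. In every round $\eps<r\le r_0$, so $\kappa_r=r_0^2/(\lambda r)$ lies in $[1,\kappa]$. We claim that the method maintains
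\[
\gap(x,u)\le\alpha r^2/2\qquad\text{and}\qquad P(x_W)\le P(x),
\]
which together imply \eqref{pre}. Initially, $\gap(0,0)=f(0)-\inf f\le\alpha r_0^2/2$. Enlarging $W$ preserves the second inequality. After a successful round, Lemma~\ref{lem:scale} bounds the new gap by
\[
\frac{r}{4\kappa_r}\cdot\frac{f(0)}{\lambda}=\frac{\alpha}{2}\Big(\frac r2\Big)^2 .
\]
This proves the claim, and hence the bound on the final gap.

By Lemma~\ref{lem:real}, each value of $r$ is used in at most two rounds in expectation. The corresponding values of $\kappa_r$ double each time and never exceed $\kappa$. Summing the bounds of Lemma~\ref{lem:cost} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{An explicit LASSO solution}

\begin{lemma}\label{lem:hull}
Let $b_j\in\R^{m-1}$ be finitely many vectors with $\|b_j\|^2\le3$, and let $p$ be the point of smallest norm in their convex hull. The normalized LASSO with atoms $a_j=\frac12(b_j,1)$ has dual solution
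\[
u^\circ=\big(-\tau p,\ \tfrac12+\tau\|p\|^2\big),\qquad\tau=\frac1{2(1+\|p\|^2)} .
\]
\end{lemma}

\begin{proof}
Write $p=\sum_j\nu_jb_j$ with $\nu$ a probability vector. Then $\ip{b_j}{p}\ge\|p\|^2$ for all $j$, with equality when $\nu_j>0$. We have
\[
2\ip{a_j}{u^\circ}=\tfrac12-\tau\big(\ip{b_j}{p}-\|p\|^2\big).
\]
This is at most $\frac12$, with equality when $\nu_j>0$. It is positive because $\tau\|p\|\le\frac14$ and $\|b_j\|\le\sqrt3$. Finally, $x=2\tau\nu\ge0$ satisfies $y-Ax=(-\tau p,1-\tau)=u^\circ$. These are the optimality conditions for $\lambda=\frac14$.
\end{proof}

\subsection{The two dictionaries}\label{app:dict}

Let $T$ be a large integer and $C_0$ a large absolute constant. Below, $o(1)$ refers to $T\to\infty$ and is uniform in $S\ge1$. Set
\[
\beta=\frac1{4\sqrt T},\quad\theta=\frac1{4T^2},\quad\delta=\frac{\theta}{576},\quad n_0=(ST)^{30},\quad\pi=n_0^{-3/4},\quad d=\lceil C_0T^4\ln n_0\rceil .
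\]
Draw independently:
\begin{itemize}
\item standard Gaussian vectors $g_1,\dots,g_T\in\R^d$;
\item a standard Gaussian matrix $Z\in\R^{d\times n_0}$, with columns $Z_j$;
\item vectors $\xi_1,\dots,\xi_T\in\{0,1\}^{n_0}$ with independent Bernoulli($\pi$) entries.
\end{itemize}
Let $J_s$ be the support of $\xi_s$. Put $g_{T+1}=0$, and define
\[
\mu_s=\beta(g_s-g_{s+1})\quad(1\le s\le T),\qquad X^{(s)}=Z+\sum_{t=1}^s\mu_t\xi_t^\top\quad(0\le s\le T).
\]
The \emph{open} instance uses $X=X^{(T-1)}$ and the \emph{closed} instance uses $X=X^{(T)}$. In both, we form the following vectors of $\R^{d+1}$:
\begin{equation}\label{bs}
b_j=\big(X_j/\sqrt d,\ \theta\big)\quad(j\in[n_0]),\qquad b_{\rm src}=\big(-\beta g_1/\sqrt d,\ -T\theta\big),\qquad b_*=(0,\ \theta).
\end{equation}
The dictionary has $m=d+2$ rows and $n=n_0+3$ atoms. Its first atom is
\[
a_{\rm test}=\tfrac12(0,\dots,0,\ 1,\ 1+\delta),
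\]
and the others are $\frac12(b,1)$ for the vectors $b$ in \eqref{bs}. Let $p$ be the point of smallest norm in the convex hull of \eqref{bs}.

\begin{lemma}\label{lem:geom}
With probability $1-o(1)$, all vectors in \eqref{bs} have squared norm at most $3$, hypothesis (H2) holds, and:
\begin{itemize}
\item in the open instance, $\|p\|\ge\theta/12$ and $a_{\rm test}$ has margin at least $\delta/8$;
\item in the closed instance, $\|p\|<\delta$ and $a_{\rm test}$ has a nonzero coefficient in every solution.
\end{itemize}
\end{lemma}

\begin{proof}
Let $w=-4(Td)^{-1/2}\sum_{s\le T}g_s$. We use four events.
\begin{itemize}
\item[(E1)] $|\ip{g_s}{g_t}/d-\mathbf 1_{s=t}|\le\theta/8$ for all $s,t\le T$.
\item[(E2)] $\|Z_j\|\le1.1\sqrt d$ and $|\ip{Z_j}{w}|\le\theta\sqrt d/4$ for all $j$.
\item[(E3)] The sets $J_s$ are disjoint and each has at least $n_0^{1/4}/2$ elements.
\item[(E4)] $\|\sum_j\nu_jZ_j\|<\delta\sqrt d$, where $\nu_j=1/((T+1)|J_s|)$ for $j\in J_s$ and $\nu_j=0$ elsewhere.
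\end{itemize}
For $C_0$ large, (E1) has probability $1-o(1)$ by Bernstein's inequality. It implies $\|w\|^2\le17$, and Gaussian tail bounds then give (E2). The sets $J_s$ intersect with probability at most $T^2n_0\pi^2=o(1)$. By Chebyshev's inequality, one of them is too small with probability at most $4Tn_0^{-1/4}=o(1)$. Given (E3), we have $\sum_j\nu_j^2\le2n_0^{-1/4}$, so (E4) fails with probability at most $2n_0^{-1/4}/\delta^2=o(1)$.

Assume (E1)--(E4). Since $\|\mu_s\|\le3\beta\sqrt d$, the norm bounds hold for large $T$. The presence of $b_*$ gives $\|p\|\le\theta$, and so $\tau\in[\frac14,\frac12]$. Let $u^\circ$ be the dual solution without the test atom. By Lemma~\ref{lem:hull},
\begin{equation}\label{testval}
2\ip{a_{\rm test}}{u^\circ}=-\tau p_{d+1}+(1+\delta)\big(\tfrac12+\tau\|p\|^2\big),
\end{equation}
which is positive.

\emph{Open instance.} For $s<T$, (E1) gives
\[
\frac{|\ip{\mu_s}{w}|}{\sqrt d}=\frac1{Td}\Big|\sum_{t\le T}\ip{g_s-g_{s+1}}{g_t}\Big|\le\frac\theta4 .
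\]
With $z=(w,1)$, it follows that $\ip{b_j}{z}\ge\theta/2$ for all $j\in[n_0]$. Also $\ip{b_*}{z}=\theta$ and $\ip{b_{\rm src}}{z}\ge\frac1T-\frac\theta8-T\theta\ge\frac\theta2$. As $\|z\|\le6$, we obtain $\|p\|\ge\theta/12$.

Next, $\theta p_{d+1}=\ip{b_*}{p}\ge\|p\|^2$, so $\tau p_{d+1}\ge\theta/576=\delta$. For large $T$, the value \eqref{testval} is thus at most
\[
-\delta+\tfrac12+\tfrac\delta2+\theta^2\le\tfrac12-\tfrac\delta4 .
\]
Hence $u^\circ$ is feasible for the full dictionary, $u^\star=u^\circ$, and the margin is at least $\delta/8$.

\emph{Closed instance.} Since $\sum_s\mu_s=\beta g_1$, the convex combination $\frac1{T+1}b_{\rm src}+\sum_j\nu_jb_j$ equals $(d^{-1/2}\sum_j\nu_jZ_j,\ 0)$. So $\|p\|<\delta$, and \eqref{testval} is at least $-\frac12\|p\|+\frac{1+\delta}2>\frac12$. Thus $u^\circ$ is infeasible for the full dictionary. If a solution had a zero coefficient on $a_{\rm test}$, it would also solve the problem without that atom. This would give $u^\star=u^\circ$, a contradiction.
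\end{proof}

\subsection{A weak signal on few columns is invisible}

A \emph{left query} to a matrix $X$ returns $X^\top u$, and a \emph{right query} returns $Xx$. By linearity we may assume that the queries on each side are orthonormal.

\begin{lemma}\label{lem:invisible}
Fix $\mu\in\R^d$ and $\pi\le\frac12$ with $\zeta\triangleq n_0\pi^2\le1$. Let $Z\in\R^{d\times n_0}$ be standard Gaussian, and let $\xi\in\{0,1\}^{n_0}$ have independent Bernoulli($\pi$) entries, independent of $Z$. Consider a deterministic adaptive procedure that makes at most $S$ right queries. Suppose that the projector $\Pi$ onto the span of its left queries always satisfies $\|\Pi\mu\|\le1$. Then the laws of its transcripts on $Z$ and on $Z+\mu\xi^\top$ are at total variation distance at most
\[
2\big(1+\|\mu\|\sqrt S\big)\zeta^{1/4}.
\]
\end{lemma}

\begin{proof}
\emph{Reduction to independent observations.} We use the standard conditioning of a Gaussian matrix under adaptive queries, as in \cite{SER}. Fix $\xi$ and let $X=Z+\mu\xi^\top$. Let $\Pi$ and $\Pi'$ project onto the spans of the past left and right queries. The transcript reveals exactly $\Pi X$ and $X\Pi'$. Orthogonal components of a standard Gaussian are independent. By induction on the queries, the conditional law of $(\mathrm{Id}-\Pi)Z(\mathrm{Id}-\Pi')$ is therefore that of the same projection of a fresh standard Gaussian matrix.

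Consequently, the answers to a new left query $u$ or right query $x$ can be generated as
\begin{align*}
X^\top u&=\Pi'X^\top u+(\mathrm{Id}-\Pi')\,o,& o&=z+\ip{\mu}{u}\,\xi,\\
Xx&=\Pi Xx+(\mathrm{Id}-\Pi)\,o',& o'&=z'+\ip{\xi}{x}\,\mu,
\end{align*}
where the first terms are already known and $z,z'$ are fresh standard Gaussian vectors. The transcript is thus a fixed function of the left observations $o$ and the right observations $o'$.

Write the left observations as $o_i=z_i+c_i\xi$. Each $c_i$ is determined by earlier observations, and $\sum_ic_i^2\le1$. At the end, append one more left observation so that $\sum_ic_i^2=1$ exactly. We compare three joint laws of $\xi$ and the observations:
\begin{itemize}
\item $\LL_1$ is the law just described;
\item $\LL'$ omits the signal $\ip\xi x\mu$ from the right observations;
\item $\LL_0$ omits the signal from all observations, and corresponds to $X=Z$.
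\end{itemize}

\emph{From $\LL_0$ to $\LL'$.} Let $Y=\sum_ic_io_i$. Given $\xi$, the density of the observations under $\LL'$ relative to $\LL_0$ is $\exp(\ip Y\xi-\|\xi\|^2/2)$. This expression is a probability density for every fixed $\xi\in\R^{n_0}$, binary or not. Its integral being one determines the Laplace transform of $Y$, so $Y$ is standard Gaussian under $\LL_0$.

Put $\ell_j=e^{Y_j-1/2}$. Under $\LL_0$, these variables are independent with mean $1$ and second moment $e$. After averaging over $\xi$, the density is $\prod_j(1-\pi+\pi\ell_j)$. Its variance is
\[
\big(1+(e-1)\pi^2\big)^{n_0}-1\le e^{(e-1)\zeta}-1\le5\zeta .
\]
The laws of the observations under $\LL_0$ and $\LL'$ are thus at distance at most $\frac12\sqrt{5\zeta}\le2\zeta^{1/4}$.

\emph{From $\LL'$ to $\LL_1$.} This step follows the usual argument for adaptive sensing \cite{ACD}. Under $\LL'$ and given all observations, the entries of $\xi$ are independent Bernoulli variables with means $q_j=\pi\ell_j/(1-\pi+\pi\ell_j)$. We have
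\[
\E_{\LL'}\,q_j^2=\E_{\LL_0}\frac{\pi^2\ell_j^2}{1-\pi+\pi\ell_j}\le2e\pi^2,\qquad\text{so}\qquad\E_{\LL'}\|q\|^2\le2e\zeta .
\]
Each right query $x$ is a unit vector determined by the observations. Hence
\[
\E_{\LL'}\ip\xi x^2\le\E_{\LL'}\Big[\ip qx^2+\sum_jq_jx_j^2\Big]\le\E_{\LL'}\big[\|q\|^2+\|q\|\big]\le8\sqrt\zeta .
\]
The chain rule for relative entropy gives
\[
\mathrm{KL}(\LL'\,\|\,\LL_1)=\frac{\|\mu\|^2}{2}\,\E_{\LL'}\sum_{\text{right queries }x}\ip\xi x^2\le4S\|\mu\|^2\sqrt\zeta .
\]
By Pinsker's inequality, $\TV(\LL',\LL_1)\le\sqrt{2S}\,\|\mu\|\zeta^{1/4}$. Adding the two distances proves the lemma.
\end{proof}

\subsection{Each sweep advances by at most one link}

\begin{lemma}\label{lem:hybrid}
Consider a method that is given $g_1$ and makes at most $N\le T-1$ left queries and $S$ right queries to $X$. The laws of its outputs on $X^{(T-1)}$ and on $X^{(T)}$ are at total variation distance $o(1)$.
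\end{lemma}

\begin{proof}
By conditioning on its internal randomness, we may assume that the method is deterministic. Let $g=(g_1,\dots,g_T)$, and let $\Q_s$ be the law of the experiment with $X=X^{(s)}$. Let $H_t$ be the transcript up to, but excluding, the $(t+1)$th left query, or the full transcript if there is no such query. Let $\Pi_t$ project onto the span of the first $t$ left queries. For $t\ge1$, it is a function of $(g_1,H_{t-1})$. Define $\Gamma(s,t)$ as the total variation distance between the laws of $(g,H_t)$ under $\Q_s$ and $\Q_{s-1}$.

We first show that
\begin{equation}\label{step1}
\Gamma(s,t)\le\eps_0+\Q_{s-1}\big(\|\Pi_t\mu_s\|>1\big),\qquad\eps_0\triangleq2\big(1+\sqrt{Sd}\big)n_0^{-1/8}.
\end{equation}
Condition on $g$ and on $\xi_1,\dots,\xi_{s-1}$. After subtracting a fixed matrix, the two inputs are $Z$ and $Z+\mu_s\xi_s^\top$. Run the method until $H_t$ is complete, but interrupt it just before any left query that would make $\|\Pi\mu_s\|>1$. Lemma~\ref{lem:invisible} applies to this interrupted procedure. Couple its two transcripts optimally. If they agree and no interruption occurred, then the two values of $H_t$ agree. Averaging over the conditioning and using $\E\|\mu_s\|\le\sqrt d$ gives \eqref{step1}. In particular, $\Gamma(s,0)\le\eps_0$.

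Now let $s\ge2$ and $1\le t\le N$. The event in \eqref{step1} depends only on $(g,H_{t-1})$, so
\[
\Q_{s-1}\big(\|\Pi_t\mu_s\|>1\big)\le\Gamma(s-1,t-1)+\Q_{s-2}\big(\|\Pi_t\mu_s\|>1\big).
\]
Under $\Q_{s-2}$, the input involves no vector $g_i$ with $i\ge s$, so $\mu_s$ is independent of $\Pi_t$. The vector $\mu_s$ is an isotropic Gaussian with coordinate variance at most $2\beta^2=1/(8T)$, and $\Pi_t$ has rank at most $T$. By Chernoff's bound, the last probability is at most
\[
\Pr(\chi^2_T>8T)\le2^{T/2}e^{-2T}\le e^{-T}.
\]
Therefore $\Gamma(s,t)\le\Gamma(s-1,t-1)+\eps_0+e^{-T}$. Since $T-N\ge1$, we can iterate down to $(T-N,0)$ and obtain
\[
\Gamma(T,N)\le T\big(\eps_0+e^{-T}\big)=O\Big(T^3\sqrt{S\log(ST)}\,(ST)^{-15/4}\Big)+Te^{-T}=o(1).
\]
The output is a function of $(g_1,H_N)$, which proves the lemma.
\end{proof}

\subsection{End of the proof}

Take $T=\lfloor(55296\,\eps)^{-1/2}\rfloor$, so that $\delta/8=1/(18432\,T^2)\ge3\eps$. For $c$ small enough, $T$ is as large as required and $c\eps^{-1/2}\le T-1$. The values of $m$ and $n$ obey the stated bounds. Let the family consist of the open and closed instances for which the conclusions of Lemma~\ref{lem:geom} hold. This gives item i).

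Given $g_1$, a sweep can be simulated by one left query to $X$, and a synthesis by one right query. We stop the method whenever it exceeds its budgets, so that it is defined on all inputs. Choose the open or the closed instance with equal probability. By Lemma~\ref{lem:hybrid}, the method misidentifies the case with probability at least $\frac12-o(1)$. The instance belongs to the family with probability $1-o(1)$. Hence some member of the family has error probability at least $0.45$.\qed

\section{Proofs of the remaining results}\label{app:rest}

\subsection{Proof of Proposition~\ref{prop:det}}\label{app:det}

For the upper bound, replace each round of Section~\ref{sec:method} by the following greedy rule. Compute $A^\top u_i$. If $\|A^\top u_i\|_\infty-\lambda\le r/(4\kappa_r)$, declare success with $\bar u=u_i$. Otherwise, add the most correlated atom to the working set. Each addition moves $u_i$ by more than $r/(4\kappa_r)$, so by Lemma~\ref{lem:nested} there are at most $16\kappa_r^2$ additions. The rest of the proof of Theorem~\ref{thm:upper} is unchanged.

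For the lower bound, we build atoms $a_j=\frac12(b_j,1)$ while the method runs. Let $v_1\in\R^{m-1}$ be any unit vector. After the $t$th sweep, choose a unit vector $v_{t+1}$ orthogonal to $v_1,\dots,v_t$ and to the projections onto $\R^{m-1}$ of the first $t$ sweep vectors. This is possible because $m-1\ge2N+1$. An atom first read after exactly $t$ sweeps receives $b_j=v_{t+1}$. Sweeps are answered as if $b_j=0$ for all unread atoms. By orthogonality, these answers remain correct after later assignments.

When the method stops, at least two atoms are unread. Let $v$ be the last vector chosen. In a first completion, give $b_j=v$ to all unread atoms. The $b_j$ then take at most $N+1$ orthonormal values, so $1/\sqrt{N+1}\le\|p\|\le1$. In a second completion, give $-v$ to one unread atom and $v$ to the others, so that $p=0$. Both completions agree with all answers and lead to the same output. By Lemma~\ref{lem:hull}, their dual solutions are at distance at least $1/(4\sqrt{N+1})$. This distance must be at most $2\eps$.\qed

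\subsection{Proof of Corollary~\ref{cor:sep}}\label{app:cor}

Apply Theorem~\ref{thm:upper} to the normalized LASSO with $a_j=\frac12(b_j,1)$ and $\eps=\gamma/4$, so that $\kappa=16/\gamma$. We obtain a feasible point $u=(w,\frac12+t)$ with $D(u^\star)-D(u)\le\gamma^2/32$. Here $D(u)=\frac12-\frac12\|y-u\|^2$. The margin assumption gives $\|p\|\ge\gamma$, so by Lemma~\ref{lem:hull},
\[
\|y-u^\star\|^2=\frac1{4(1+\|p\|^2)}\le\frac14-\frac{\gamma^2}8 .
\]
It follows that $\|w\|^2+(\frac12-t)^2\le\frac14-\frac{\gamma^2}{16}$, and hence
\[
t\ge\|w\|^2+\frac{\gamma^2}{16}\ge\frac{\gamma\|w\|}{2}.
\]
Feasibility gives $\ip{b_j}{-w}\ge t>0$ for all $j$. Thus $w\ne0$, and $z=-w/\|w\|$ has the required margin.

For the converse, use the vectors \eqref{bs} divided by $\sqrt3$, with $T$ the largest integer such that $\theta/(12\sqrt3)\ge\gamma$. Then $T=\Theta(\gamma^{-1/2})$, and $\gamma\ge\theta/(24\sqrt3)$ for small $\gamma$. No unit vector has margin larger than $\|p\|/\sqrt3$, and $p/\|p\|$ attains this value when $p\ne0$. By Lemma~\ref{lem:geom}, with probability $1-o(1)$ the open instance admits margin $\gamma$, while in the closed instance every margin is below $\delta/\sqrt3<\gamma/2$.

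One extra sweep computes the margin of the returned vector. A method that succeeds with probability $2/3$ using at most $T-2$ sweeps would therefore distinguish the two instances with advantage $2/3-o(1)$. This contradicts Lemma~\ref{lem:hybrid}.\qed

\end{document}
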